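# Increasing the Batch Size Too Fast Destroys the Last-Iterate Guarantee of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rates for mini-batch stochastic gradient descent (SGD) with an increasing batch size $b_t$ on general nonconvex losses concern the best iterate, and they improve when $b_t$ grows faster. Training, however, returns the last iterate. We ask how fast $b_t$ may grow if that iterate is to have a guarantee. We work in fixed dimension, with nondegenerate gradient noise and a learning rate that is constant after warm-up, and we analyze four schedulers.

(i) If $\sum_t \log(1+b_t)/b_t<\infty$, the last iterate has no convergence rate. This covers exponential growth and every superlinear power.

(ii) If this series diverges and $b_t$ grows gradually, the last iterate converges uniformly over bounded losses. The series is therefore an exact criterion.

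(iii) Linear growth gives a worst-case expected squared gradient norm of $T^{-1/2+o(1)}$.

(iv) Every sublinear power is polynomially worse on losses that are only bounded below.

All four results hold for ordinary sampling from a finite dataset. When the noise has a Gaussian component, we also give matching upper bounds in case (iv).

## 1 Introduction

Increasing the batch size is a standard way to remove the noise of SGD without shrinking its learning rate (Byrd et al., 2012; Friedlander & Schmidt, 2012; Smith et al., 2018). Umeda & Iiduka (2025) analyzed such schedulers for a smooth nonconvex loss $f$. For learning rates bounded away from $0$ and $2/L$, their Lemma 2.1 gives

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le \frac CT\Big(1+\sum_{t<T}\frac1{b_t}\Big).\tag{1}
$$

They accordingly use exponential growth, or polynomial growth of degree $c>1$, so that $\sum_t 1/b_t<\infty$.

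Inequality (1) never penalizes faster growth. It also says nothing about a prescribed iterate $\theta_T$, although that is the iterate plotted in their experiments. For noiseless gradient descent, a prescribed iterate has no worst-case guarantee (Drori & Shamir, 2020), and an increasing batch size drives SGD toward this noiseless method. This raises the following question.

*How fast may the batch size increase before the last iterate loses its guarantee, and which growth is best?*

**Contribution:** Let $\mathcal R_T$ be the worst-case value of $\mathbb E\|\nabla f(\theta_T)\|^2$ over smooth losses with bounded initial gap and nondegenerate noise. Let $\mathcal R_T^{\rm b}$ be the worst case over uniformly bounded losses. Section 2 gives the definitions. Our main result is that, for gradually increasing batch sizes,

$$
\mathcal R_T^{\rm b}\to0\quad\Longleftrightarrow\quad\sum_{t}\frac{\log(1+b_t)}{b_t}=\infty .
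$$

When $\sum_t1/b_t<\infty$, the same equivalence holds for $\mathcal R_T$.

| Scheduler | Best iterate, by (1) | $\mathcal R_T$ | $\mathcal R_T^{\rm b}$ |
|---|---|---|---|
| **Case (i)** (Theorem 3.1): series converges | $O(1/T)$ | $\Theta(1)$ | $\Theta(1)$ |
| **Case (ii)** (Theorem 3.2): series diverges, gradual growth | $o(1)$ | $o(1)$ if $\sum 1/b_t<\infty$ | $o(1)$ |
| **Case (iii)** (Theorem 3.3): $b_t\asymp t$ | $O(\log T/T)$ | $T^{-1/2+o(1)}$ | $T^{-1/2+o(1)}$ |
| **Case (iv)** (Theorem 3.4): $b_t\asymp t^c$, $\frac12<c<1$ | $O(T^{-c})$ | $\Theta(T^{1/2-c})$ † | $\Theta(T^{-1/2})$ † |
| **Case (iv)**: $b_t\asymp t^c$, $0<c\le\frac12$ | $O(T^{-c})$ | $\Omega(1)$ | $\tilde\Theta(T^{-c})$ † |

A dagger means that the upper bound is proved only when the noise has a Gaussian component.

**(i) Using a rapidly increasing batch size (Section 3.1):** A one-dimensional loss can count the steps of SGD without error and present a steep slope exactly at step $T$. Every increasing batch size scheduler analyzed by Umeda & Iiduka falls in this case.

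**(ii) Using a gradually increasing batch size (Section 3.2):** When the series diverges, no loss can count the steps. The intuition for the series is as follows.

1. A step of length $\sqrt{r/b_t}$, with $r$ large, lowers the loss by about $r/b_t$.
2. The noise disrupts such a step with probability $e^{-\Theta(r)}$.
3. The cheapest way to make disruptions summable is to take $r\asymp\log b_t$. This consumes about $\sum_t\log b_t/b_t$ of the loss.

**(iii) Using a linearly increasing batch size (Section 3.3):** The count has an error of about $\sqrt T$ steps, and this error determines the rate.

**(iv) Using a sublinearly increasing batch size (Section 3.4):** A second obstruction appears. A loss can use the noise to carry the iterate uphill, by an amount of order $\sum_{t<T}1/b_t$, and release it near step $T$. Hence $c=1$ is the unique best polynomial degree for $\mathcal R_T$.

## 2 Mini-batch SGD with Nondegenerate Noise

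### 2.1 Empirical Risk Minimization

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, $f^\star=\inf f$, and $u_i=\nabla f_i-\nabla f$. Fix $d$ and $L,\Delta,\rho,\sigma>0$ with $\sigma\ge\rho\sqrt d$.

**Assumption 2.1.**

(A1) Each $f_i$ is $L$-smooth, and $f(\theta_0)-f^\star\le\Delta$.

(A2) $\|u_i(\theta)\|\le\sigma$ for all $i$ and $\theta$. The sampled indices $\xi_{t,i}$ are independent and uniform.

(A3) One of the following two noise models is in force.

- **(S)** *Sampling noise only:* $\Sigma(\theta):=\frac1n\sum_iu_i(\theta)u_i(\theta)^\top\succeq\rho^2I$ for all $\theta$.
- **(G)** *Gaussian component:* an independent $N(0,\rho^2I)$ vector is added to each sampled gradient.

Model (S) is ordinary mini-batch SGD, and every iterate has a finitely supported law. The condition $\sigma\ge\rho\sqrt d$ says exactly that this class is nonempty. Model (G) places no lower bound on $\Sigma$.

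### 2.2 Mini-batch SGD

**Algorithm 1.** For $t=0,1,\dots$, set

$$
\theta_{t+1}=\theta_t-\eta_t(\nabla f(\theta_t)+\nu_t),\qquad 
\nu_t=\frac1{b_t}\sum_{i=1}^{b_t}u_{\xi_{t,i}}(\theta_t)+\frac{\rho'}{\sqrt{b_t}}\zeta_t .\tag{2}
$$

Here the $\zeta_t$ are independent standard Gaussian vectors. We have $\rho'=0$ under (S) and $\rho'=\rho$ under (G).

The batch sizes are nondecreasing positive integers. The learning rates satisfy

$$
\eta_t\in[\eta_{\min},\eta_{\max}]\subset(0,2/L),\qquad \eta_t=\eta\quad(t\ge T_w).
$$

For a fixed scheduler and noise model, $\mathcal R_T$ is the supremum of $\mathbb E\|\nabla f(\theta_T)\|^2$ over all $n$, $(f_i)$ and $\theta_0$ satisfying Assumption 2.1. The quantity $\mathcal R_T^{\rm b}\le\mathcal R_T$ is the supremum under the further restriction $\sup f-f^\star\le\Delta$. Requiring $n\ge b_T$ changes neither quantity, because the data can be duplicated.

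Constants $C$, and the constants in asymptotic notation, may depend on $d,L,\Delta,\rho,\sigma$ and the scheduler. They never depend on $n$, $f$ or $T$. We write

$$
F_t=f(\theta_t)-f^\star,\qquad V_{s,t}=\sum_{s\le j<t}\frac1{b_j},\qquad D_{s,t}=\sum_{s\le j<t}\big(\|\nabla f(\theta_j)\|^2+\|\theta_{j+1}-\theta_j\|^2\big).
$$

We call a run *smoothed from* $t_0\ge T_w$ if it follows Algorithm 1 before $t_0$ and afterwards follows (2) with $\rho'\in\{\rho,\rho/\sqrt2\}$. In this second part, the $u_\xi$ may be i.i.d. copies of any centered, $C$-bounded, $C$-Lipschitz random vector field. Under (G), Algorithm 1 is smoothed from every $t_0\ge T_w$.

All our upper bounds rest on the next lemma. It bounds the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ between the law of a trajectory and the law of its time shift.

**Lemma 2.1.** *There is a constant $C_0$ with the following property. Consider a run smoothed from $t_0$. Let $t_0<t_1\le t_2$ and $h\ge1$ be integers, let $q>0$ and $r_t>0$, and put $\Lambda=\sum_{t_0\le t<t_1,\ t\text{ even}}r_t/b_t$. Then*

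$$
\begin{aligned}
H^2\big((\theta_{t+h})_{t=t_1}^{t_2},(\theta_t)_{t=t_1}^{t_2}\big)\le C_0\Big[\,&hq\max_{t_0\le t<t_1}\frac{e^{C_0r_t}}{b_t}+\sum_{t=t_0}^{t_2}\Big(1-\frac{b_t}{b_{t+h}}\Big)^2\\
&+e^{h-q\Lambda/4}+\mathbb P\big(D_{t_0,t_1}>\Lambda/2\big)\Big].
\end{aligned}
$$

The idea is as follows. Call step $t$ *short* if its squared length is at most $r_t/b_t$. The descent lemma limits the total squared length, so many steps are short. We delete the endpoints of $h$ randomly chosen short steps. This shifts the later trajectory by $h$ steps, yet the edited trajectory is statistically close to an unedited one. The full proof is in Appendix A.1.

The lemma does not apply directly under (S), where $\theta_T$ and $\theta_{T+1}$ can have disjoint supports. Appendix A.2 handles this by constructing a nearby process whose law can be compared with that of a smoothed run.

## 3 Last-Iterate Analysis of Mini-batch SGD

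Each statement holds under both (S) and (G) unless a model is named. Upper bounds are proved in Appendix A.3 and lower bounds in Appendix A.4.

### 3.1 Rapidly Increasing Batch Size Scheduler

We begin with batch sizes satisfying

$$
\sum_t\frac{\log(1+b_t)}{b_t}<\infty.\tag{3}
$$

Examples are the batch sizes $\delta^mb_0$ with $\delta>1$ and $(am+b_0)^c$ with $c>1$, rounded up, where $m$ counts stages of bounded length.

**Theorem 3.1 (No convergence rate under (3)).** *Suppose that (3) holds. There exist $t_0$ and $p,\bar a>0$ such that, for every nonnegative sequence with $\sum_ta_t\le\bar a$, some instance with $\sup f-f^\star\le\Delta$ satisfies*

$$
\mathbb P\big(\|\nabla f(\theta_t)\|^2\ge a_t\ \text{ for all }t\ge t_0\big)\ge p .
$$

*In particular, $\mathcal R_T\ge\mathcal R_T^{\rm b}\ge p\bar a$ for every $T\ge t_0$.*

Under (3), the proof of (1) gives $\sum_t\mathbb E\|\nabla f(\theta_t)\|^2\le C$. Theorem 3.1 shows that nothing beyond this summability can be guaranteed. For example, given any positive $\epsilon_T\to0$, take $a_t=\sqrt{\epsilon_t}$ on a sparse set of times and $a_t=0$ elsewhere. Then one fixed loss satisfies $\limsup_T\mathbb E\|\nabla f(\theta_T)\|^2/\epsilon_T=\infty$.

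The proof uses only $\eta_t\in[\eta_{\min},\eta_{\max}]$. It therefore also covers increasing, cosine and polynomial learning rates in that range.

### 3.2 Gradually Increasing Batch Size Scheduler

We say that the batch size increases *gradually* if

$$
b_t\to\infty\quad\text{and}\quad\sum_t\Big(1-\frac{b_t}{b_{t+1}}\Big)^2<\infty.\tag{4}
$$

**Theorem 3.2 (Exact criterion under (4)).** *Suppose that (4) holds. Then $\mathcal R_T^{\rm b}\to0$ if and only if $\sum_t\log(1+b_t)/b_t=\infty$. If also $\sum_t1/b_t<\infty$, the same equivalence holds for $\mathcal R_T$.*

Consider $b_t=\lceil(t+1)\log^a(t+3)\rceil$ with $a\ge0$. Inequality (1) gives the best iterate the rate $O(1/T)$ exactly when $a>1$. Among these schedulers, the last iterate converges uniformly exactly when $a\le2$. The two guarantees are thus compatible, but only in a window of logarithmic width.

### 3.3 Linearly Increasing Batch Size Scheduler

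For $0<c\le1$, we say that the batch size has *degree* $c$ if some $\beta\in C^1[0,\infty)$ satisfies

$$
|b_t-\beta(t)|\le C,\qquad\beta(u)\asymp(1+u)^c,\qquad0\le\beta'(u)\le C(1+u)^{c-1}.\tag{5}
$$

This includes $\lceil a(t+1)^c\rceil$, and $\lceil(am+b_0)^c\rceil$ with stages of bounded length. Such batch sizes have bounded increments, so they satisfy (4).

**Theorem 3.3 (Convergence rate for degree one).** *Suppose that (5) holds with $c=1$. Then*

$$
\frac1{C\sqrt T}\le\mathcal R_T^{\rm b}\le\mathcal R_T\le T^{-1/2+o(1)}.
$$

*Under (G), $\mathcal R_T^{\rm b}=\Theta(T^{-1/2})$.*

The rate is thus discontinuous in the degree. Linear growth gives the exponent $1/2$, whereas $b_t\asymp t^{1.01}$ gives no rate.

### 3.4 Sublinearly Increasing Batch Size Scheduler

**Theorem 3.4 (Convergence rates for degree less than one).** *Suppose that (5) holds with $0<c<1$. Then*

$$
\mathcal R_T=\Omega\big(T^{-\max\{c-1/2,\,0\}}\big),\qquad\mathcal R_T^{\rm b}=\Omega\big(T^{-\min\{c,\,1/2\}}\big).
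$$

*Under (G), both bounds are tight up to constants when $c>1/2$, and $\mathcal R_T^{\rm b}=O(T^{-c}\log^2T)$ when $c\le1/2$.*

Under (G), the scheduler $b_t=\lceil(t+1)^c\rceil$ with $c>0$ therefore has $\mathcal R_T\to0$ if and only if $1/2<c\le1$.

### 3.5 Comparisons with Existing Results

General nonconvex rates for SGD concern the best iterate, a random iterate, or an average of gradient norms (Ghadimi & Lan, 2013; Umeda & Iiduka, 2025; Wu, 2026). The classical last-iterate theorem of Bertsekas & Tsitsiklis (2000) holds for each fixed loss and gives no rate. The last-iterate rates that we know of in the literature use further structure, such as convexity (Grimmer & Shen, 2026) or a Łojasiewicz-type inequality (Karimi et al., 2016; Węgrzyn, 2026). Under strong convexity, exponential batch growth gives linear convergence of the last iterate (Friedlander & Schmidt, 2012), in contrast with Theorem 3.1. Fang et al. (2019) exploit well-spread noise but return an adaptively selected average.

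The closest result is Theorem 1 of Drori & Shamir (2020). It rules out a guarantee for a prescribed iterate when there is no noise, or when the dimension may depend on $T$, so that the noise along some coordinate is negligible. They name dimension-dependent analysis as one possible way around it. Theorem 3.1 shows that the obstruction survives in dimension one with fixed, nondegenerate per-sample noise, and Theorem 3.2 locates where it disappears. We borrow from them the device of timing an arrival at a steep slope, and the choice of the initial point by continuity.

Several other ideas have earlier sources:

- An overlap between one-step and two-step kernels randomizes time. This underlies the zero–two law (Ornstein & Sucheston, 1970).
- A rare edit has a quadratic cost in divergence, as in the analysis of subsampled Gaussian mechanisms (Abadi et al., 2016).
- The $\chi^2$ calculation for Gaussian mixtures is standard (Ingster & Suslina, 2003).
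- Central limit theorems for mini-batch noise were used in sampling by Das et al. (2023).
- Trade-offs between precision and dissipation are studied in stochastic thermodynamics (Barato & Seifert, 2015; Proesmans & Van den Broeck, 2017).
- Our uphill construction is a discrete-time version of a Brownian ratchet (Reimann, 2002).

## 4 Conclusion

For gradually increasing batch sizes, the series $\sum_t\log(1+b_t)/b_t$ decides whether the last iterate of nonconvex SGD converges uniformly over bounded losses. Among polynomial schedulers, linear growth is best for $\mathcal R_T$.

The results have limitations. They are worst-case statements in fixed dimension, and we report no experiments. The constants in our upper bounds grow exponentially with quantities such as $\sigma^2/\rho^2\ge d$, so they give no numerical guarantee for large networks. Under (S) with $c<1$, we prove the lower bounds and $\mathcal R_T^{\rm b}\to0$, but not matching upper rates. Finally, our hard losses have rapidly varying second derivatives, and the threshold may differ under a Lipschitz Hessian.

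## A Appendix

The value of $C$ may change from line to line. We often use $\|\nabla f(\theta_t)\|^2\le2LF_t$.

### A.1 Proofs of Propositions A.1 and A.2 and Lemma 2.1

**Proposition A.1.** *For Algorithm 1 and for every smoothed run, all $s\le t$ and $u\ge0$ satisfy*

$$
\mathbb P\big(F_t+D_{s,t}>C(F_s+V_{s,t}+u/b_s)\big)\le e^{-u}.
$$

*Proof.* The descent lemma gives

$$
F_{j+1}-F_j\le-\eta_j\Big(1-\frac{L\eta_j}2\Big)\|\nabla f(\theta_j)\|^2-\eta_j(1-L\eta_j)\langle\nabla f(\theta_j),\nu_j\rangle+\frac{L\eta_j^2}2\|\nu_j\|^2.\tag{6}
$$

Young's inequality and summation yield $F_t+D_{s,t}\le C(F_s+\sum_{s\le j<t}\|\nu_j\|^2)$.

By Hoeffding's inequality, $\sqrt{b_j}\,\nu_j$ is conditionally sub-Gaussian with a bounded parameter. Hence $\mathbb E[e^{\lambda\|\nu_j\|^2}\mid\text{past}]\le e^{C\lambda/b_j}$ for $0\le\lambda\le b_j/C$. Markov's inequality with $\lambda=b_s/C$ finishes the proof. ∎

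Let $P_b(x)$ be the law of one smoothed step from $x$ with batch size $b$.

**Proposition A.2.** *There is $\delta_0>0$ such that, if $b\le b'$ and $\delta:=1-b/b'\le\delta_0$, then*

$$
\chi^2\big(P_{b'}(x)\,\|\,P_b(x)\big)\le C\delta^2,\qquad1+\chi^2\big(P_{b'}(y)\,\|\,P_b(x)\big)\le Ce^{Cb\|x-y\|^2}.
$$

*Proof.* Let the two steps share their first $b$ samples, and let $\bar u$ be the average of those $b$ fields. By joint convexity of $\chi^2$, we may condition on these samples and average afterwards.

Apply the translation and scaling that send the conditional law of $P_b(x)$ to $N(0,I)$. The conditional law of $P_{b'}(y)$ becomes the mixture over $w$ of $N(a+w,(1-\delta)I)$, where

$$
\|a\|\le C\sqrt b\,\|x-y\|+C\delta\sqrt b\,\|\bar u(x)\|,\qquad w=-\frac{\sqrt b}{\rho'b'}\sum_{b<i\le b'}u_{\xi_i}(y).
$$

The vector $w$ is centered, independent of $a$, and sub-Gaussian with variance parameter at most $C\delta$.

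For Gaussian densities, direct integration gives

$$
\int\frac{N(m,(1-\delta)I)\,N(m',(1-\delta)I)}{N(0,I)}=(1-\delta^2)^{-d/2}\exp\frac{2\langle m,m'\rangle-\delta(\|m\|^2+\|m'\|^2)}{2(1-\delta^2)} .
$$

Let $w'$ be an independent copy of $w$, and put $X=\langle a+w,a+w'\rangle/(1-\delta^2)$. Then

$$
1+\chi^2\le(1-\delta^2)^{-d/2}\,\mathbb Ee^X.
$$

We have $|X|\le Cb\|x-y\|^2+\delta U$ for a nonnegative variable $U$ with $\mathbb Ee^{U/C}\le2$. For small $\delta_0$, this proves the second claim.

If $x=y$, then $\mathbb EX=\mathbb E\|a\|^2/(1-\delta^2)\le C\delta^2$. The first claim follows from $e^X\le1+X+X^2e^{|X|}$. ∎

*Proof of Lemma 2.1.* Put $\delta_j=1-b_j/b_{j+h}$. Put $\epsilon_t=qr_t/b_t$ for even $t\in[t_0,t_1)$, and $\epsilon_t=0$ otherwise. We may assume that all $\epsilon_t\le1$ and that $\delta_j\le\delta_0$ on $[t_0,t_2]$. Otherwise the claimed bound exceeds $2$ once $C_0$ is large.

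*The edited trajectory.* Mark step $t$ if it is short and an independent coin with success probability $\epsilon_t$ succeeds. For each of the first $h$ marked steps $t$, delete $\theta_{t+1}$. Only odd indices are deleted, so no two deletions are adjacent. List the remaining points as $Y_{t_0}=\theta_{t_0},Y_{t_0+1},\dots$.

If at least $h$ steps are marked, then $Y_j=\theta_{j+h}$ for all $j\ge t_1$. The sum of $r_t/b_t$ over the steps that are not short is at most $D_{t_0,t_1}$. So, given a trajectory with $D_{t_0,t_1}\le\Lambda/2$, the number $N$ of marks is a sum of independent Bernoulli variables with mean at least $q\Lambda/2$. Markov's inequality for $e^{-N}$ gives

$$
\mathbb P(N<h)\le e^{h-q\Lambda/4}+\mathbb P(D_{t_0,t_1}>\Lambda/2).\tag{7}
$$

*One edited step.* The original index $t\in[j,j+h]$ of $Y_j$ is a stopping time. Condition on the iterates up to that time and on the earlier coins, and write $x=Y_j$. Let $\epsilon=\epsilon_t$ if fewer than $h$ deletions have occurred, and let $\epsilon=0$ otherwise.

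Set $P=P_{b_j}(x)$ and $P'=P_{b_t}(x)$. Let $\mathcal B$ be the ball of radius $\sqrt{r_t/b_t}$ around $x$, and put $\pi=P'(\mathcal B)$; these are needed only when $\epsilon>0$. The conditional law of $Y_{j+1}$ is

$$
Q=P'-\epsilon\,1_{\mathcal B}P'+\epsilon\int_{\mathcal B}P_{b_{t+1}}(y)\,P'(dy).
$$

Write $\|\mu\|_P=\|d\mu/dP\|_{L^2(P)}$. We have three estimates.

- Proposition A.2 gives $\|P'-P\|_P^2\le C\delta_j^2$.
- The inequality $z^2\le2z+4(z-1)^2$ for $z\ge0$ gives $\|1_{\mathcal B}P'\|_P^2\le2\pi+C\delta_j^2$.
- If $\epsilon>0$, then $t+1\le j+h$, and $b_j\|x-y\|^2\le r_t$ on $\mathcal B$. By Proposition A.2, the integral has norm at most $C\pi e^{Cr_t}$.

Therefore

$$
\mathrm{KL}(Q\|P)\le\|Q-P\|_P^2\le C\delta_j^2+C\epsilon e^{Cr_t}\cdot\epsilon\pi.
$$

*Summation.* The number $\epsilon\pi$ is the conditional probability of a deletion at this step. Its expected sum over $j$ is therefore at most $h$. By convexity, conditioning only on $Y_{t_0},\dots,Y_j$ cannot increase the expected divergence. The chain rule then gives

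$$
\mathrm{KL}\big((Y_j)_{j=t_0}^{t_2}\,\|\,(\theta_j)_{j=t_0}^{t_2}\big)\le C\sum_{j=t_0}^{t_2}\delta_j^2+Ch\max_{t_0\le t<t_1}\epsilon_te^{Cr_t}.
$$

Finally, $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. The triangle inequality for $H$, together with (7) and $r_t\le e^{r_t}$, proves the lemma. ∎

### A.2 From Smoothed Runs to Ordinary Sampling

We use the case $p=4$ of Bonis (2020, Theorem 1). It states the following. Let $X_i$ be i.i.d. centered vectors in $\mathbb R^d$ with identity covariance and $\mathbb E\|X_1\|^6\le K$. Then the Wasserstein distance $W_4$ between $b^{-1/2}\sum_{i\le b}X_i$ and $N(0,I)$ is at most $C(d,K)/\sqrt b$.

**Proposition A.3.** *Assume (S). Let $T_w\le t_0<T$, and suppose that $b_{t+1}\le2b_t$ for $t\ge t_0$. There is a run $(\hat\theta_t)$ on the same $f$, smoothed from $t_0$, such that for all $\alpha>1$ and $M\ge1$,*

$$
\mathbb E\min\{\|\nabla f(\theta_T)\|^2,M\}\le CM\Big[e^{C\alpha(1+V_{t_0,T})}\big(\mathbb E\|\nabla f(\hat\theta_T)\|^2\big)^{1-1/\alpha}+\frac1{b_{t_0}}\Big].
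$$

*Proof.* Take $\rho'=\rho/\sqrt2$ and $B(x)=(\Sigma(x)-\rho'^2I)^{1/2}$. The map $\Sigma$ is bounded and Lipschitz, and $\Sigma-\rho'^2I\succeq\rho'^2I$. Hence $B$ is bounded and Lipschitz. From $t_0$ on, let $\hat\theta$ use the field $B(x)\varepsilon$, where $\varepsilon$ is uniform on $\{\pm1\}^d$. Including the Gaussian part, its per-sample noise has covariance $\Sigma(x)$.

*Coupling.* Apply the theorem of Bonis to both per-sample noises, and glue the two couplings. They can be chosen measurably in $x$ (Villani, 2009, Corollary 5.22). For $t\ge t_0$, we can then realize the true noise as

$$
\nu_t=B(\theta_t)\bar\varepsilon_t+\frac{\rho'}{\sqrt{b_t}}\zeta_t+e_t,\qquad\mathbb E[\|e_t\|^4\mid\text{past}]\le\frac C{b_t^4}.
$$

Here $\bar\varepsilon_t$ is distributed as the mean of $b_t$ sign vectors, and $\zeta_t$ is standard Gaussian. They are independent of each other and of the past.

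*A nearby process.* Put $\tilde\theta_{t_0}=\theta_{t_0}$ and $\tilde\theta_{t+1}=\theta_{t+1}+\eta e_t$. The map $\Psi_t(x)=x-\eta\nabla f(x)-\eta B(x)\bar\varepsilon_t$ is $C$-Lipschitz, and

$$
\tilde\theta_{t+1}=\Psi_t(\tilde\theta_t)-\frac{\eta\rho'}{\sqrt{b_t}}(\zeta_t+g_t),\qquad g_t=\frac{\sqrt{b_t}}{\eta\rho'}\big(\Psi_t(\tilde\theta_t)-\Psi_t(\theta_t)\big).\tag{8}
$$

The vector $g_t$ is determined by the past and $\bar\varepsilon_t$. Moreover, $g_{t_0}=0$ and $\|g_{t+1}\|^2\le Cb_t\|e_t\|^2$.

The variable $b_t\|e_t\|^2$ has conditional mean at most $C/b_t$ and conditional second moment at most $C/b_t^2$. By Chebyshev's inequality for the centered sum,

$$
\sum_{t_0\le t<T}\|g_t\|^2\le\Xi:=C(1+V_{t_0,T})
$$

except with probability $C/b_{t_0}$.

*Change of measure.* Replace $g_t$ by zero from the first time at which the running sum would exceed $\Xi$. Let $\theta^\circ$ solve the recursion in (8) with these truncated shifts $g_t^\circ$, and put

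$$
Z=\exp\Big(-\sum_{t_0\le t<T}\langle g_t^\circ,\zeta_t\rangle-\frac12\sum_{t_0\le t<T}\|g_t^\circ\|^2\Big).
$$

Under $Z\,d\mathbb P$, each $\zeta_t+g_t^\circ$ is conditionally standard Gaussian, so $\theta^\circ_T$ has the law of $\hat\theta_T$. Also, $\mathbb EZ^{1-\alpha}\le e^{\alpha(\alpha-1)\Xi/2}$.

Let $\varphi=\min\{1,\|\nabla f\|^2/M\}$. Hölder's inequality gives

$$
\mathbb E\varphi(\tilde\theta_T)\le e^{\alpha\Xi/2}\big(\mathbb E\varphi(\hat\theta_T)\big)^{1-1/\alpha}+C/b_{t_0}.
$$

To conclude, use $\varphi(\theta_T)\le2\varphi(\tilde\theta_T)+2L^2\eta^2\|e_{T-1}\|^2$ and $\varphi\le\|\nabla f\|^2$. ∎

### A.3 Proofs of the Upper Bounds

*Proof of Theorem 3.2.* Necessity is Theorem 3.1. Suppose that the series diverges. All estimates below are uniform over the class considered.

Choose $s_T\to\infty$ so slowly that $\sum_{s_T\le t<T}\log b_t/b_t\to\infty$. Let $t_0$ be the least index $t_0\ge s_T$ with $V_{t_0,T}\le1$. For large $T$, either $t_0=s_T$ or $V_{t_0,T}\ge1/2$. In both cases,

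$$
\sum_{t_0\le t<T}\frac{\log b_t}{b_t}\to\infty .
$$

The summands are eventually nonincreasing, so the sum over even $t$ also tends to infinity.

The variables $F_t$ have exponential tails, uniformly in $t$. This is immediate for bounded losses, and it follows from Proposition A.1 when $\sum_t1/b_t<\infty$. The same proposition then shows that $D_{t_0,T}$ is bounded in probability.

For a run smoothed from $t_0$, apply Lemma 2.1 with

$$
t_1=t_2=T,\qquad h=q=1,\qquad r_t=\frac{\log b_t}{2C_0}.
$$

The first term is $b_{t_0}^{-1/2}$, and the second tends to zero by (4). The last two tend to zero because $\Lambda\to\infty$. Hence $H(\theta_T,\theta_{T+1})\to0$.

Taking expectations in (6) and applying the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\mathbb E\|\nabla f(\theta_T)\|^2&\le C|\mathbb EF_T-\mathbb EF_{T+1}|+C/b_T\\
&\le CH(\theta_T,\theta_{T+1})\big(\mathbb EF_T^2+\mathbb EF_{T+1}^2\big)^{1/2}+C/b_T\to0 .
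\end{aligned}
$$

This proves the theorem under (G).

Under (S), Proposition A.3 with $\alpha=2$ gives $\mathbb E\min\{\|\nabla f(\theta_T)\|^2,M\}\to0$ for every fixed $M$. The exponential tails of $F_T$ remove the truncation. ∎

*Proof of the upper bounds in Theorems 3.3 and 3.4.* Let $T$ be large, and let $K\asymp T^{\min\{c,1/2\}}$ be a power of two. In Steps 1 and 2 the run is smoothed from the index $t_0$ chosen below.

*Step 1: Shifts.* For $1\le h\le K/2$, let $H_h$ be the Hellinger distance between the blocks $(\theta_{T+i})_{0\le i<h}$ and $(\theta_{T+h+i})_{0\le i<h}$. We apply Lemma 2.1 with

$$
t_1=T,\qquad t_2=T+h-1,\qquad r_t\equiv r,\qquad q=4(h+\log T)/\Lambda .
$$

First suppose that the loss is bounded or that $c<1$. Take $t_0=\lfloor T/2\rfloor$, so that $\Lambda\asymp rT^{1-c}$. Proposition A.1 gives $D_{t_0,T}\le CT^{1-c}$ with probability at least $1-1/T$. Here we use $s=t_0$ for bounded losses and $s=0$ otherwise. A large constant $r$ thus makes each of the last two terms of the lemma at most $1/T$.

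By (5), $b_{t+h}-b_t\le C(1+hT^{c-1})$ on $[t_0,t_2]$. Telescoping gives $\sum_{t\le t_2}(b_{t+h}-b_t)\le ChT^c$. The second term of the lemma is therefore at most $C(hT^{-c}+h^2/T)$, and

$$
H_h^2\le Ch\Big(\frac{h+\log T}T+T^{-c}\Big).\tag{9}
$$

In the remaining case, $c=1$ and the loss need not be bounded. Take $t_0=\lfloor Te^{-\sqrt{\log T}}\rfloor$, so that $V_{t_0,T}\asymp\sqrt{\log T}$. With probability at least $1-1/T$, we have $D_{t_0,T}\le D_{0,T}\le C\log T$. It therefore suffices to take $r=C\sqrt{\log T}$. Both $e^{C_0r}$ and $T/t_0$ are $T^{o(1)}$, so (9) holds with an extra factor $T^{o(1)}$.

*Step 2: From a block to one iterate.* We choose $M\ge1$ with $\mathbb E(D_{T,T+K}-M)_+\le1/T$. Since $V_{T,T+K}\le C$, Proposition A.1 allows $M=C$ for bounded losses and $M=C(V_{0,T}+\log T)$ in general. Put

$$
\phi_i=\big(\mathbb E\|\nabla f(\theta_{T+i})\|^2\big)^{1/2},\qquad S_h=\Big(\frac1h\sum_{0\le i<h}\phi_i^2\Big)^{1/2}.
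$$

Let $P$ and $Q$ be the laws of the two blocks in Step 1, and let $G(x_0,\dots,x_{h-1})=\sum_i\|\nabla f(x_i)\|^2$. The triangle inequality in $L^2$ gives

$$
\sum_{i<h}(\phi_{i+h}-\phi_i)^2\le\int G\,(\sqrt{dP}-\sqrt{dQ})^2\le MH_h^2+\frac2T .
$$

The number $S_{2h}$ is at least the smaller of the root mean squares of $\phi$ over $[0,h)$ and $[h,2h)$. Hence

$$
S_h\le S_{2h}+\sqrt{(MH_h^2+2/T)/h}.
$$

Sum this over $h=1,2,4,\dots,K/2$, and use $S_K^2\le2M/K$ and (9). We obtain

$$
\mathbb E\|\nabla f(\theta_T)\|^2=S_1^2\le CM\Big(\frac1K+\frac KT+\frac{\log^2T}{T^c}+\frac{\log^3T}T\Big),
$$

with the extra factor $T^{o(1)}$ in the last case of Step 1. This gives every upper bound stated under (G).

*Step 3: Model (S) with $c=1$.* Apply Proposition A.3 with

$$
t_0=\lfloor Te^{-\sqrt{\log T}}\rfloor,\qquad\alpha=(\log T)^{1/4},\qquad M=C\log T.
$$

Its right-hand side is at most $T^{-1/2+o(1)}$. By Proposition A.1, truncating at $M$ changes the expectation by $O(1/T)$. ∎

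### A.4 Proofs of the Lower Bounds

Our losses depend only on the first coordinate $x$. Under (G), take $n=1$. Under (S), take the components $f(\theta)+\langle u,\theta\rangle$ with $u\in\{\pm\rho\}^d$. In both models,

$$
x_{t+1}=x_t-\eta_tf'(x_t)+\eta_t\rho Z_t/\sqrt{b_t}.
$$

The $Z_t$ are independent, and each is either standard Gaussian or a normalized sum of $b_t$ random signs. In particular, $\mathbb P(|Z_t|>z)\le2e^{-z^2/2}$.

**Choice of the initial point.** Let $f'$ be bounded and $L$-Lipschitz, and let $t_0$, $z$ and $\epsilon>0$ be given. By the intermediate value theorem, we can choose $x_0=\bar x_0$ so that the recursion

$$
\bar x_{t+1}=\bar x_t-\eta_tf'(\bar x_t)+\eta_t\rho
$$

reaches $\bar x_{t_0}=z$. The value $\sqrt{b_t}$ lies in the support of $Z_t$, and each step is $3$-Lipschitz in $x_t$. Hence

$$
\mathbb P\Big(\max_{t\le t_0}|x_t-\bar x_t|\le\epsilon\Big)\ge p(t_0,\epsilon)>0,\tag{10}
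$$

where $p(t_0,\epsilon)$ does not depend on $f$ or $z$.

*Proof of Theorem 3.1.* Put $\mu=\eta_{\min}L/2\in(0,1)$ and $w_t=A\log(1+b_t)/b_t$, where $A$ is a large constant. For $t\ge t_0$, define $v_t>0$ by

$$
v_t^2=\sum_{j\ge t_0}(w_j+a_j)(1+\mu/8)^{-2|t-j|}.
$$

Then

$$
v_t^2\ge w_t+a_t,\qquad|v_{t+1}-v_t|\le\frac{\mu v_t}8,\qquad\sum_{t\ge t_0}v_t^2\le C\sum_{t\ge t_0}(w_t+a_t).
$$

*The loss.* Let $z_{t_0}=0$, $z_{t+1}=z_t+\eta_tv_t$, and $\ell_t=\eta_{\min}v_t/8$. On $I_t=[z_t-\ell_t,z_t+\ell_t]$, set

$$
-f'(x)=v_t-\tfrac L2(x-z_t).
$$

Interpolate $f'$ linearly between consecutive intervals. The gap after $I_t$ has length at least $\eta_{\min}v_t/2$. Across it, $f'$ changes by at most

$$
\frac{\mu v_t}8+\frac L2(\ell_t+\ell_{t+1})\le\frac{L\eta_{\min}v_t}4 .
$$

To the left of $I_{t_0}$, bring $f'$ to zero with slope of magnitude $L$, and keep it zero further left. If $\lim_tz_t$ is finite, set $f'=0$ from that limit on.

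The resulting $f$ is $L$-smooth and nonincreasing, and its oscillation is at most $C\sum_tv_t^2$. Once $A$ is fixed, (3) makes this at most $\Delta$ for large $t_0$ and small $\bar a$.

*The trajectory.* If $x_t\in I_t$, then

$$
|x_{t+1}-z_{t+1}|\le(1-\mu)\ell_t+\eta_{\max}\rho|Z_t|/\sqrt{b_t}.
$$

Choose $A$ so that the last term is at most $\mu\ell_t/2$ whenever $Z_t^2\le2\log(1+b_t)$. In that event $x_{t+1}\in I_{t+1}$. The failure probabilities sum to at most $\sum_{t\ge t_0}2/(1+b_t)$, which is below $1/2$ for large $t_0$.

Apply (10) with $z=0$ and $\epsilon=\eta_{\min}\sqrt{w_{t_0}}/8\le\ell_{t_0}$. With probability at least $p(t_0,\epsilon)/2$, we have $x_t\in I_t$ for all $t\ge t_0$. On this event, $|f'(x_t)|^2\ge v_t^2/2\ge a_t/2$. Applying the construction to $(2a_t)$ and halving $\bar a$ proves the theorem. ∎

The remaining lower bounds use a periodic force that has mean zero but still produces a net motion.

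**Proposition A.4.** *For every $\ell>0$, there is a smooth, nonconstant, periodic function $m_0$ with mean zero and $|m_0'|\le\ell$ that has the following property. Let $m=m_0-\kappa$, where $\kappa\ge0$ is small enough, and let $\zeta\sim N(0,1)$. There are smooth functions $v(\lambda)$ and $\Phi(\lambda,y)=y+\psi(\lambda,y)$, with $\psi$ periodic in $y$, such that*

$$
\mathbb E\,\Phi\big(\lambda,\,y+m(y)+\lambda\zeta\big)=\Phi(\lambda,y)+v(\lambda)\qquad(\lambda>0),\tag{11}
$$

*and $v(1)>0>v'(1)$.*

*Proof.* For any smooth periodic $m$, consider the chain $y\mapsto y+m(y)+\lambda\zeta$ on the circle. Its transition operator $P$ has a smooth positive density. By Doeblin's theorem, for each $k$ the map $(\psi,v)\mapsto\psi-P\psi+v$ is an isomorphism from $\{\psi\in C^k:\int\psi=0\}\times\mathbb R$ onto $C^k$. It depends smoothly on $(\lambda,\kappa)$. Solving $\psi-P\psi+v=m$ gives (11), with smooth dependence on $(\lambda,\kappa)$.

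The speed $v(\lambda)$ is the stationary mean of $m$, and the stationary law becomes uniform as $\lambda\to\infty$. So if $m$ has mean zero, then $v(\lambda)\to0$. If moreover $v$ is positive somewhere, then $v(\lambda_1)>0>v'(\lambda_1)$ for some $\lambda_1$. The function $m_0(y)=m(\lambda_1y)/\lambda_1$ then has the same Lipschitz constant as $m$ and satisfies $v(1)>0>v'(1)$. These inequalities persist for small $\kappa$.

It remains to find a mean-zero $m$ with small derivative and positive speed. Such an $m$ is necessarily nonconstant. Choose $\lambda$ with $e^{-\lambda^2/2}=1/2$, and put

$$
g(y)=\cos y+\cos2y,\qquad\bar g(y)=\mathbb Eg(y+\lambda\zeta)=\tfrac12\cos y+\tfrac1{16}\cos2y.
$$

For small $|\epsilon|$ and $w\ge0$, define the smooth periodic function $m^{(w)}$ by

$$
m^{(w)}(y)+\epsilon\bar g\big(y+m^{(w)}(y)\big)=\epsilon g(y)+w.
$$

At this $\lambda$, equation (11) holds with $\psi=\epsilon g$ and speed $w$. The derivative of $m^{(w)}$ is $O(|\epsilon|)$, uniformly in $w$.

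Put $e=g-\bar g$. Expanding at $w=0$ gives

$$
m^{(0)}=\epsilon e-\epsilon^2\bar g'e+\epsilon^3\big((\bar g')^2e-\tfrac12\bar g''e^2\big)+O(\epsilon^4).
$$

The first two terms have mean zero. After integration by parts, the mean of the third coefficient equals the mean of $\bar g'g'e$. This is

$$
-\frac{15}{128}+\frac{18}{128}=\frac3{128}.
$$

Thus $m^{(0)}$ has negative mean for small $\epsilon<0$. The mean of $m^{(w)}$ is continuous in $w$ and tends to infinity, so it vanishes at some $w>0$. ∎

*Proof of the lower bounds in Theorems 3.3 and 3.4.* Put $W_T=\sqrt T+V_{0,T}$. We show that, for $0<c\le1$ and large $T$,

$$
\mathcal R_T^{\rm b}\ge\frac1{CW_T},\qquad\mathcal R_T\ge\frac{V_{0,T}}{CW_T},\qquad\mathcal R_T^{\rm b}\ge\frac1{Cb_T}.\tag{12}
$$

These imply all the stated lower bounds, because $V_{0,T}\asymp T^{1-c}$ for $c<1$ and $V_{0,T}\asymp\log T$ for $c=1$.

For the third inequality, take $f(x)=\frac\Delta2\cos\omega x$ with $\omega^2=2L/\Delta$. For any $a$ and small $s$, the symmetry of $Z_t$ gives

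$$
\mathbb E\sin^2\big(\omega(a+sZ_t)\big)\ge\tfrac12\big(1-|\mathbb E\cos(2\omega sZ_t)|\big)\ge s^2/C.
$$

Apply this to the final step. We now prove the first two inequalities.

*Step 1: The base loss.* Take $m$ from Proposition A.4 with $\ell=\eta L/2$. We use $\kappa=0$ for the first inequality. For the second, we use a fixed $\kappa>0$, small enough that $m$ still has zeros. Put

$$
\bar v=v(1),\qquad s(u)=\frac{\eta\rho}{\sqrt{\beta(u)}},\qquad\chi(y)=\int_0^ys(u/\bar v)\,du .
$$

The function $\chi'$ decreases to zero, and $|\chi''(y)|/\chi'(y)\le C/(1+y)$.

Let $y^\circ$ be a large zero of $m$. Set $f_0=0$ on $(-\infty,\chi(y^\circ)]$ and

$$
-\eta f_0'(\chi(y))=\chi'(y)m(y)\qquad(y\ge y^\circ).
$$

For large $y^\circ$, we have $\eta|f_0''|\le|m'|+C/y^\circ\le\eta L$ and $|f_0'|\le\rho/2$. The function $m_0$ has a bounded primitive, so integration by parts gives

$$
\Big|f_0(\chi(y))-\frac\kappa\eta\int_{y^\circ}^y\chi'(u)^2du\Big|\le C\chi'(y^\circ)^2\le\frac\Delta4.\tag{13}
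$$

Run SGD on $f_0$, and write $y_t=\chi^{-1}(x_t)$ when $x_t\ge0$. Fix a large $t_0\ge T_w$, independent of $T$. Apply (10) with $z=\chi(\bar vt_0)$ and $\epsilon=\chi'(\bar vt_0+1)$. The reference path $\bar x_t$ increases by at least $\eta_{\min}\rho/2$ per step, while $z=o(t_0)$. Hence $x_0<0$ and $f_0(x_0)=0$. On the event in (10),

$$
|y_{t_0}-\bar vt_0|\le1,\qquad x_j\le\chi(y_{t_0}+2)\quad(j\le t_0).
$$

*Step 2: The position keeps time to within $O(W_t)$.* In this step, condition on the event in (10) and on $|Z_t|\le t^{1/4}$ for all $t\ge t_0$. This has a fixed positive probability, and the variables $(Z_t)_{t\ge t_0}$ remain independent and symmetric.

Put $\lambda_t=s(t)/\chi'(y_t)$. Choose $\delta\le\bar v/4$ so small that $|y_t-\bar vt|\le2\delta t$ places $\lambda_t$ in an interval around $1$ on which $v$ is decreasing and at least $3\bar v/4$. Let $\tau$ be the first $t\ge t_0$ with $|y_t-\bar vt|>\delta t$.

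For $t_0\le t<\tau$, condition (5), the bound on $\chi''/\chi'$, and $1/t\le C/b_t$ give

$$
y_{t+1}=y_t+m(y_t)+\lambda_tZ_t+O\Big(\frac{1+Z_t^2}{b_t}\Big),\qquad\lambda_{t+1}=\lambda_t+O\Big(\frac{1+|Z_t|}t\Big).
$$

Replacing $Z_t$ by a standard Gaussian changes the expectation of a function with four bounded derivatives by $O(1/b_t)$. Indeed, the truncation has an exponentially small effect, and Lindeberg's replacement argument applies because a random sign and a standard Gaussian share their first three moments. By (11), the process $\Phi_t=\Phi(\lambda_t,y_t)=y_t+O(1)$ therefore satisfies

$$
\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]=v(\lambda_t)+O(1/b_t),\qquad\mathbb E[(\Phi_{t+1}-\Phi_t)^2\mid\text{past}]\le C.\tag{14}
$$

The constants here do not depend on $t_0$.

Since $s$ is nonincreasing, $y_t\ge\bar vt$ implies $\lambda_t\ge1$, and $y_t\le\bar vt$ implies $\lambda_t\le1$. Hence

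$$
(y_t-\bar vt)(v(\lambda_t)-\bar v)\le0.
$$

Put $E_t=\Phi_{t\wedge\tau}-\bar v\,(t\wedge\tau)$. By (14),

$$
\mathbb EE_{t+1}^2\le\mathbb EE_t^2+C+\frac C{b_t}\sqrt{\mathbb EE_t^2}.
$$

So $U_t=\max_{t_0\le j\le t}\mathbb EE_j^2$ satisfies $U_t\le Ct+CV_{0,t}\sqrt{U_t}$, which gives $U_t\le CW_t^2$. It follows that

$$
\mathbb P(2^j<\tau\le2^{j+1})\le CW_{2^{j+1}}^2/4^j .
$$

These bounds are summable because $c>0$. For large $t_0$, we thus have $\mathbb P(\tau<\infty)\le1/4$.

Next, let $\mathcal M$ be the martingale part of $\Phi_{t\wedge\tau}$. For $t_0\le j\le t\le\tau$, (14) gives

$$
y_t-y_j\ge\frac{\bar v}2(t-j)+\mathcal M_t-\mathcal M_j-C.
$$

Apply Kolmogorov's maximal inequality on the windows $[t-2^i,t]\cap[t_0,t]$. For large $N$, this yields

$$
\mathbb P\Big(\tau>t,\ \max_{t_0\le j\le t}y_j\ge y_t+N-2\Big)\le\sum_{i\ge0}\frac{C2^i}{(N+2^i)^2}\le\frac CN .
$$

Fix a large $N$, apply Chebyshev's inequality to $E_t$, and remove the conditioning. For every $t\ge t_0$, with probability at least $1/C$,

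$$
|y_t-\bar vt|\le\min\{NW_t,\delta t\}\qquad\text{and}\qquad\max_{j\le t}x_j<\chi(y_t+N).\tag{15}
$$

*Step 3: A steep slope at step $T$.* If $\kappa=0$, put $J=\Delta/2$. If $\kappa>0$, use (13) to choose $J\asymp V_{0,T}$ such that $f_0(\chi(y))\ge J$ for all $y\ge\bar vT/4$. Set

$$
w=\sqrt{J/L},\qquad\Gamma=1+\eta L,\qquad A=\frac4{\eta L},\qquad\bar s=\frac{\eta\rho}{\sqrt{b_{\lfloor T/2\rfloor}}}.
$$

Let $k=O(\log T)$ be the largest integer with $3A\bar s\,\Gamma^k\le w$, and let $t=T-k-1\ge T/2$.

Let $\varpi$ be the period of $m$. The points $\chi(y^\circ+j\varpi)$, $j\ge0$, are zeros of $f_0'$. On the event (15), the first of these points beyond $\chi(y_t+N)$ takes only $O(W_T)$ values. Hence one such point $z\ge\chi(\bar vT/4)$ satisfies

$$
\mathbb P\Big(\max_{j\le t}x_j<z,\ \ x_t\ge z-C\bar s\Big)\ge\frac1{CW_T}.\tag{16}
$$

Define $f=f_0$ on $(-\infty,z]$ and

$$
f'(x)=-L\max\{0,\,w-|x-z-w|\}\qquad(x\ge z).
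$$

This $f$ is $L$-smooth, and it drops by $J$ to the right of $z$. By (13), its oscillation is at most $\Delta$ when $\kappa=0$, and $f(x_0)-f^\star\le\Delta$ when $\kappa>0$. On the event in (16), the runs on $f$ and $f_0$ agree up to step $t$.

On that event, $|f'(x_t)|\le C\bar s$, and the next noise term has standard deviation of order $\bar s$. By the Berry–Esseen theorem,

$$
x_{t+1}-z\in[A\bar s,2A\bar s]
$$

with conditional probability at least $1/C$. Independently, Markov's inequality gives $\sum_{i\ge1}\Gamma^{-i}|Z_{t+i}|\le A/2$ with probability at least $1/2$.

On $[z,z+w]$, the deterministic part of a step multiplies $x-z$ by $\Gamma$. On the intersection of these events, induction therefore gives

$$
x_{t+1+j}-z\in\Big[\tfrac12A\bar s\,\Gamma^j,\ \tfrac52A\bar s\,\Gamma^j\Big]\subset[0,w]\qquad(0\le j\le k).
$$

At $j=k$, we obtain $|f'(x_T)|\ge Lw/(6\Gamma)$. Thus $\mathbb E|f'(x_T)|^2\ge J/(CW_T)$, which proves (12). ∎
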